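# Near-smallest linear and semidefinite programs for MAP on a fixed graph with arbitrary zeros, through cost-based abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-based abduction asks for the cheapest assumptions that prove a goal. The maximum a-posteriori (MAP) problem asks for the most probable assignment of a belief network given evidence. Translating MAP into abduction is one way of handing it to a linear programming solver. In this paper, we determine how small such a program can be for every fixed network graph, all domain sizes, and every pattern of zero probabilities and evidence. The constraints may depend on this pattern, and they must serve for all nonnegative costs on the remaining table entries. A greedy algorithm produces an abduction system with an exact linear program. No linear program that approximates the least cost within a fixed ratio is smaller by more than a constant factor, which depends only on the graph and the ratio. Semidefinite programs save at most a further polylogarithmic factor.

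## 1. Introduction

An instance of cost-based abduction [7] consists of hypotheses, rules of the form $h_1\wedge\dots\wedge h_k\to h$, a cost for assuming each hypothesis, and a set of goals. One seeks the cheapest assumptions from which the goals follow. Santos [23] expressed this as an integer linear program, and Santos and Santos [24] identified systems whose constraint matrices are totally unimodular.

A belief network [22] is a directed acyclic graph on a set $V$ of $n$ finite-valued variables, with a table $P(v\mid\pi(v))$ for each node $v$ and its parents $\pi(v)$. A *line* $\ell$ of this table is an assignment to the *family* $F_v=\{v\}\cup\pi(v)$, and $P(\ell)$ is its entry. Evidence rules out some values of some nodes. A line is *live* if its entry is positive and it uses no excluded value, and the live lines form the *support*. An *explanation* is a full assignment $a$ all of whose lines are live. The MAP problem is to find an explanation minimizing

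$$c(a)=\sum_{v\in V}c(a_{F_v}),\tag{1}$$

where $c(\ell)=-\log P(\ell)$. Any set of lines can be a support: give each node a spare value that takes the leftover probability and is excluded by the evidence.

Abdelbar [1] translated MAP into cost-based abduction and asked which networks then yield polynomially solvable systems, having total unimodularity in mind. That property concerns the constraints alone, so it makes a relaxation exact for all costs at once. We therefore ask, for a given support, how large a program must be if it is to work for all costs, whatever translation is used.

A junction tree gives an exact linear program [27]. Known lower bounds concern particular families, such as binary models without zeros on minor-closed classes [3], or specially constructed sets of given treewidth [11]. The general methods of [6,17,18] lose constant factors in the exponent. When zeros are present, combining several junction trees can be polynomially better than using one [2,21]. Fan, Koutris and Zhao [12] determined the worst-case exponent for such dynamic programs, modelled as min-plus circuits; see also [4]. Their bounds do not apply to general linear programs, and they concern worst-case supports.

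In this paper, we show that on a fixed graph, convex programming gains almost nothing over dynamic programming on any support. We attach a combinatorial number $\nu$ to the support and construct an abduction system, with an exact linear program, of size $O(\nu)$. We then prove that approximating the minimum of (1) within a fixed ratio, for all nonnegative costs, requires linear programs of size $\Omega(\nu)$ and semidefinite programs of size $\Omega(\nu/\log^n(2\nu))$. The constants depend on the graph and the ratio, so the result concerns networks with large tables.

The main step is Lemma 9. It shows that unless a collection of clusters contains a junction tree, sums of squares built from those clusters give no constant-ratio approximation. This is a semidefinite relative of Vorob'ev's theorem on consistent marginals [26], and we prove it using Hilbert space representations of the automorphism group of an infinite structure.

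## 2. Algorithm

This section gives the construction. The next proves that it is correct and nearly smallest.

**Notation.** The *moral graph* $G$ joins two nodes when they lie in a common family. A *junction tree* is a tree of subsets of $V$, called clusters, such that every node and edge of $G$ lies in a cluster and the clusters containing any given node form a subtree. A *complex* is a collection of subsets of $V$ closed under taking subsets. It *contains* a junction tree if it contains all of its clusters.

**Notation.** Connected sets are nonempty and are taken in $G$. For a connected set $C$, let $\partial C$ be the set of its neighbours outside $C$. For $X\subseteq C$, put

$$K(C,X)=(C\setminus X)\cup\partial C.\tag{2}$$

This set contains $\partial C'$ for each component $C'$ of $X$, and it contains each family that meets $C$ and misses $X$. We write $a_K$ for the restriction of $a$ to $K$. We assume that an explanation exists, and logarithms are to base 2.

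Step (ii) below adapts a greedy argument from [2]. The rules follow the AND/OR decomposition of [9].

**Algorithm 1.**

*Input:* a belief network and evidence.

*Output:* a cost-based abduction system.

*Procedure:*

(i) Start with an empty set $\Lambda$ of partial assignments.

(ii) For each explanation $a$ in turn, form the complex $\mathcal B_a=\{K:a_K\in\Lambda\}$. If it contains no junction tree, *store* $a$ by adding $a_K$ to $\Lambda$ for every $K\subseteq V$.

(iii) For each line $\ell\in\Lambda$, create a hypothesis $h_\ell$ of cost $-\log P(\ell)$.

(iv) For each connected $C$ and each $\beta\in\Lambda$ with domain $\partial C$, create a hypothesis $h_{C,\beta}$ that cannot be assumed.

(v) For each connected $C$, each $X\subsetneq C$ and each $\beta\in\Lambda$ with domain $K(C,X)$, create a rule with consequent $h_{C,\beta_{\partial C}}$. Its antecedents are:

- $h_{C',\beta_{\partial C'}}$ for each component $C'$ of $X$;
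- $h_{\beta_{F_v}}$ for each family $F_v$ that meets $C$ and misses $X$.

(vi) Take as goals the hypotheses $h_{C,\emptyset}$, where $C$ ranges over the components of $G$.

For a fixed graph, the procedure runs in polynomial time.

## 3. Analysis

**Definition 2** (compare [5])**.** A *semidefinite program of size $r\ge1$* for a support consists of:

- an affine map $L$ from a finite-dimensional affine space to the symmetric $r\times r$ matrices, a point $y$ being *feasible* if $L(y)\succeq0$;
- a feasible point $y_a$ for each explanation $a$;
- for each assignment $c$ of nonnegative costs to the live lines, an affine function $w_c$ with $w_c(y_a)=c(a)$ for all $a$.

The program is *linear* if $L$ is diagonal, in which case $r$ counts its inequalities. It has *ratio* $\rho\ge1$ if $w_c(y)\ge\rho^{-1}\min_a c(a)$ for all $c$ and all feasible $y$. It is *exact* if it has ratio 1.

The dependence of $w_c$ on $c$ is unrestricted, so it can absorb an additive penalty such as the one in [1].

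**Definition 3.** A set $M$ of explanations is *scattered* if every junction tree has a cluster on which no two members of $M$ agree. The largest size of a scattered set is denoted by $\nu$.

For example, take four variables in a cycle, with an observed child for each adjacent pair that restricts the pair to $\{(0,i),(i,0):1\le i\le k\}$. The explanations have the forms $(0,i,0,j)$ and $(i,0,j,0)$. Every junction tree has a cluster on which they take at least $k^2$ values. Each form alone has a junction tree with at most $k$ values per cluster, so $\nu\le2k$.

For a complex $\mathcal B$, call a connected set $C$ *solvable* if there is an $X\subsetneq C$ such that $K(C,X)\in\mathcal B$ and every component of $X$ is solvable.

**Lemma 4.** *A complex contains a junction tree if and only if every component of $G$ is solvable.*

**Proof.** For solvable $C$, make $K(C,X)$ the root and attach the trees built recursively for the components $C'$ of $X$. The tree for $C'$ shares only $\partial C'$ with the rest, and both roots contain $\partial C'$. Every edge meeting $C$ is covered. Joining the trees for the components of $G$ gives a junction tree.

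Conversely, root a junction tree in the complex. For connected $C$, let $K_C$ be the highest cluster meeting $C$. We show by induction that $C$ is solvable if $\partial C\subseteq K_C$. Take $X=C\setminus K_C$, so that $K(C,X)\subseteq K_C$. Let $C'$ be a component of $X$ and let $u\in\partial C'$. Then $u$ lies in $K_C$ and also in a cluster at or below $K_{C'}$. Hence $u\in K_{C'}$, and the induction applies. □

**Lemma 5.** *Algorithm 1 creates at most $3^n2^{2^n}\nu$ rules. A set of assumptions proves the goals if and only if it contains the hypotheses for all lines of some explanation. The support has an exact linear program with at most one inequality per rule.*

**Proof.** Group the stored explanations by the complex $\mathcal B_a$ at the time of storage. If two members of a group agree on $K$, then $K$ is in the complex of the later one. That complex contains no junction tree, so the group is scattered. There are at most $2^{2^n}$ groups, and a stored explanation supplies at most one rule for each of at most $3^n$ pairs $(C,X)$.

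A family that meets $C$ either misses $X$ or meets exactly one component of $X$. By induction, a derivation of $h_{C,\beta}$ extends $\beta$ to $C$, and it assumes the line of this extension once for each family meeting $C$. These lines are live, so a derivation of the goals assumes exactly the lines of an explanation. Conversely, after step (ii), the complex $\{K:a_K\in\Lambda\}$ contains a junction tree for every explanation $a$. Lemma 4 then gives a derivation for $a$.

The linear program is the standard one for a dynamic program [20]. Delete the hypotheses without derivations and the rules that mention them. Take a variable $y_R\ge0$ for each rule, and for each non-assumable $h$ require

$$\sum_{R\text{ concludes }h}y_R-\sum_{R\text{ uses }h}y_R=[h\text{ is a goal}].\tag{3}$$

Let $w_c=\sum_Rc(R)y_R$, where $c(R)$ is the total cost of the lines among the antecedents of $R$. Let $y_a$ indicate the rules in one derivation for $a$.

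If $d(h)$ is the least cost of deriving $h$, then $c(R)$ is at least $d$ of its consequent minus the sum of $d$ over its non-assumable antecedents. Multiplying by $y_R$, summing, and using (3) gives $w_c(y)\ge\sum_{h\text{ goal}}d(h)=\min_ac(a)$. □

For the lower bounds we use structures that record which partial assignments can be extended. The idea comes from universal graphs with forbidden homomorphisms [8,15]. In Definition 6 and Lemmas 7 and 8, $G$ is connected and has at least two nodes.

**Definition 6.** A *piece* is an edge $e$ of $G$ or a connected set $C$. The two kinds are kept distinct, and we put $\partial e=e$. For $X\subseteq C$, the *parts* of $(C,X)$ are the components of $X$ and the edges that meet $C$ and miss $X$. The union of their boundaries is $K(C,X)$.

A *sorted set* is a set whose elements each have a sort in $V$. A *tuple on $K$* chooses an element of sort $v$ for each $v\in K$. An *atom* is a pair $(p,z)$, where $p$ is a piece and $z$ is a tuple on $\partial p$. An *inference* is a triple $(C,X,z)$, where $z$ is a tuple on $K(C,X)$. Its premises are the atoms $(p,z_{\partial p})$ for the parts $p$, and its conclusion is $(C,z_{\partial C})$. An atom or inference *lies in* a set if its tuple does.

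A *model* is a sorted set together with a set of atoms that is closed under inference and omits $(V,\emptyset)$. For a set $\Phi$ of atoms, $\Phi^*$ consists of $\Phi$ and the conclusions of all inferences with premises in $\Phi$.

**Lemma 7.**

(a) *$\Phi^*$ is closed under inference.*

(b) *If $\Phi_1^*=\Phi_2^*$, then both equal $(\Phi_1\cap\Phi_2)^*$.*

(c) *Suppose that each atom of $\Phi$ lies in $A_1$ or in $A_2$, and that $\Phi$ is closed under inferences lying in $A_1$ or in $A_2$. Then each atom of $\Phi^*$ lying in $A_1$ or in $A_2$ belongs to $\Phi$.*

**Proof.** (a) Let $(C,X,z)$ have premises in $\Phi^*$. Its edge premises are in $\Phi$, since edges are never conclusions. The premise for each component $C'$ of $X$ is the conclusion of an inference $(C',X',z')$ with premises in $\Phi$; take $X'=C'$ if it is already in $\Phi$. The sets $C'$ are disjoint and non-adjacent, so $z$ and the tuples $z'$ combine into one tuple. With this tuple, $(C,\bigcup X')$ has all its premises in $\Phi$ and has the required conclusion.

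(b) An atom of the common closure that is missing from some $\Phi_i$ is the conclusion of an inference with $X\ne C$ and premises in $\Phi_i$. Edge atoms belong to both sets. The claim follows by induction on $|C|$.

(c) Let $(C,X,z)$ have premises in $\Phi$ and, by symmetry, a conclusion lying in $A_1$. Put $Y=\{v\in C\setminus X:z_v\notin A_1\}$. The inference given by $(C,X\cup Y)$ and the restriction of $z$ lies in $A_1$. It suffices to show that its premises are in $\Phi$.

The only new premises come from components $C'$ of $X\cup Y$ that meet $Y$. Every part of $(C',C'\cap X)$ is a part of $(C,X)$ whose boundary meets $Y$. The corresponding premises are in $\Phi$ and do not lie in $A_1$, so they lie in $A_2$. Thus the inference for $(C',C'\cap X)$ lies in $A_2$, and its conclusion is in $\Phi$. □

Part (b) of the next lemma is an instance of a phenomenon found by Tsankov [25] and by Jahel and Tsankov [16]. Here it has a short direct proof.

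**Lemma 8.** *There is a countable model $\Omega$, with automorphism group $\Gamma$, that has the following properties.*

(a) *Every finite model embeds in $\Omega$, and every isomorphism between finite submodels extends to a member of $\Gamma$.*

(b) *Let $\Gamma$ act on a real Hilbert space by linear isometries. For finite $A\subset\Omega$, let $\Gamma_A$ be its pointwise stabilizer, and let $\Pi_A$ be the orthogonal projection onto the vectors fixed by $\Gamma_A$. Then*

$$\Pi_{A'}\Pi_A=\Pi_{A\cap A'}.\tag{4}$$

**Proof.** Take two finite models that agree on their intersection, which may be empty. By Lemma 7(a) and (c), closing their union gives a model in which both are submodels. Finite models therefore form a hereditary class with joint embedding and amalgamation. Fraïssé's theorem [14, Theorem 7.1.2] states that such a class, in a finite relational language, consists of the finite substructures of a countable structure in which all isomorphisms between finite substructures extend to automorphisms. This gives (a). By amalgamating many copies of $A\cup\{s\}$ over $A$, we also see that every $s\notin A$ has an infinite $\Gamma_A$-orbit.

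For (b), let $\xi$ be fixed by $\Gamma_A$, let $s\in A\setminus A'$, and put $I=A\setminus\{s\}$. For $t$ in the $\Gamma_I$-orbit $O$ of $s$, define $\xi_t=\gamma\xi$, where $\gamma\in\Gamma_I$ sends $s$ to $t$. This does not depend on the choice of $\gamma$.

No atom involves two elements of the same sort. By (a), $\Gamma_I$ is therefore transitive on ordered pairs of distinct elements of $O$. So $\langle\xi_t,\xi_{t'}\rangle$ has the same value for all $t\ne t'$. It follows that the averages of $\xi_t$ over finite sets $S,S'\subset O$ have squared distance at most $2\|\xi\|^2(1/|S|+1/|S'|)$.

As $|S|\to\infty$, these averages converge to a limit that is independent of the sets chosen. The limit is fixed by $\Gamma_I$, and $\Pi_I\xi_t=\Pi_I\xi$ for all $t$, so the limit is $\Pi_I\xi$.

Now choose the sets $S$ inside the infinite $\Gamma_{I\cup A'}$-orbit of $s$. There $\Pi_{A'}\xi_t=\Pi_{A'}\xi$, which gives $\Pi_{A'}\Pi_A=\Pi_{A'}\Pi_I$. Removing the elements of $A\setminus A'$ one at a time proves (4). □

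Given finite nonempty sets of *labels* $\Sigma_v$, a *$\mathcal B$-sum* is a function on $\prod_v\Sigma_v$ of the form $\sum_{B\in\mathcal B}g_B(z_B)$. Expectations over labels are uniform.

**Lemma 9.** *Let $\mathcal B$ be a nonempty complex containing no junction tree, and let $0<\delta\le1$. There are label sets, a function $f(z)=\sum_vf_v(z_{F_v})$ with all $f_v\ge0$ and $f\ge1$, and a real function $\psi$, such that*

$$\mathbb E[\psi\,(f-\delta)]<0,\qquad \mathbb E[\psi g^2]\ge0\ \text{ for every }\mathcal B\text{-sum }g.\tag{5}$$

**Proof.** Sums of squares of $\mathcal B$-sums form a closed convex cone, because the squares with mean 1 form a compact set. By separation, it suffices to find $f$ such that $f-\delta$ is not $\|g\|^2$ for any vector-valued $\mathcal B$-sum $g$.

Suppose first that some family $F_v$ is not in $\mathcal B$. Use binary labels and $f=1+4^n[z_{F_v}=0]$. The alternating sum of $g$ over the settings of $F_v$ vanishes. But $\|g\|^2=f-\delta$ would give one term norm at least $2^n$, and each of the at most $2^n-1$ others norm at most 1.

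We may therefore assume that every family, and hence every edge, is in $\mathcal B$. By Lemma 4, some component of $G$ is not solvable, and it has at least two nodes. Give the other nodes one label each and replace $V$ by this component.

Consider finite label sets with a binary relation on each edge, such that no $z$ satisfies all the relations. Let $f(z)$ count the violated relations. This $f$ has the required form, since each edge lies in a family. We suppose that every such $f-\delta$ equals $\|g\|^2$ for some vector-valued $\mathcal B$-sum $g$, and we derive a contradiction in three steps.

*Step 1: an invariant representation on $\Omega$.* Fix a reference labelling $z^0$. We may take the summands of $g$ to be

$$g_B(z_B)=\sum_{T\subseteq B}(-1)^{|B\setminus T|}\,g(z_T,z^0_{V\setminus T}).$$

Indeed, these sum to $g$ over all $B\subseteq V$, and they vanish for $B\notin\mathcal B$. Their norms are at most $2^nn$, whatever the label sets.

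We use the theorem of Herwig and Lascar [13, Theorem 3.2]:

> Let $T$ be a finite structure in a finite relational language, and call a structure $T$-free if $T$ has no homomorphism into it. Let $A$ be a finite substructure of a $T$-free structure $\Omega$. Suppose that some given partial automorphisms of $A$ extend to automorphisms of $\Omega$. Then $A$ is a substructure of a finite $T$-free structure $A^+$ in which they extend to automorphisms.

Apply this in the language consisting of the sorts and the edge atoms. Let $T$ have one element of each sort, with all edge atoms present. Then $\Omega$ is $T$-free, since otherwise an inference $(V,\emptyset,z)$ would yield the atom $(V,\emptyset)$. Take a finite $A\subset\Omega$ meeting every sort and a finite $\Gamma_0\subset\Gamma$. As partial automorphisms, use the restriction of each $\gamma\in\Gamma_0$ to $A\cap\gamma^{-1}A$.

Our supposition applies to $A^+$. Average the Gram matrix of its vectors $g_B(z_B)$ over the automorphisms of $A^+$, and restrict to tuples in $A$. The result is positive semidefinite, has entries of magnitude at most $4^nn^2$, represents $f-\delta$ on $A$, and is invariant under the chosen partial automorphisms.

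These conditions are closed, and they become stronger as $A$ and $\Gamma_0$ grow. By compactness, one kernel on the tuples of $\Omega$ satisfies them all. Thus there is a Hilbert space spanned by vectors $g(z)$, indexed by tuples on members of $\mathcal B$, on which $\Gamma$ acts isometrically by $\gamma g(z)=g(\gamma z)$. For every tuple $z$ on $V$,

$$f(z)-\delta=\Big\|\sum_{B\in\mathcal B}g(z_B)\Big\|^2,\tag{6}$$

where $f(z)$ counts the missing edge atoms.

*Step 2: reduction to types.* The *type* of a tuple $z$ on $B$ is the set of pieces $p$ with $\partial p\subseteq B$ for which $(p,z_{\partial p})$ holds in $\Omega$. By Lemma 8(a), tuples of the same type differ by an automorphism. For a tuple $z$ on $S$, put

$$Q_z=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Pi_{z_T}.$$

Let $z$ be a tuple on $V$. By (4), the operators $Q_{z_S}$ are mutually orthogonal projections, and those with $S\subseteq B$ sum to $\Pi_{z_B}$. Since $\Pi_{z_B}$ fixes $g(z_B)$, equation (6) becomes

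$$f(z)-\delta=\sum_{S\in\mathcal B}\Big\|\sum_{S\subseteq B\in\mathcal B}Q_{z_S}\,g(z_B)\Big\|^2.\tag{7}$$

We have $Q_{z_S}\gamma=Q_{z_S}$ for every $\gamma$ fixing $z_S$. Hence $Q_{z_S}g(z_B)$ depends only on $z_S$ and the type of $z_B$. Moreover, $\gamma Q_z\gamma^{-1}=Q_{\gamma z}$ for all $\gamma\in\Gamma$. So if tuples on $B$ and $B'$ agree on $S$, the inner product of their two projected vectors depends only on their types $\tau,\tau'$. Denote it by $\phi_{S,B,B'}(\tau,\tau')$, and set $\phi$ to zero on all other arguments.

For any set $\tau$ of pieces, let $\tau|B$ consist of those with boundary inside $B$. Define

$$\Delta(\tau)=\#\{\text{edges not in }\tau\}-\delta-\sum_{S\in\mathcal B}\ \sum_{\substack{B,B'\in\mathcal B\\ S\subseteq B\cap B'}}\phi_{S,B,B'}(\tau|B,\tau|B').\tag{8}$$

Regard $V$ as a sorted set with one element of each sort, so that its atoms are simply pieces. A closed set $\tau$ omitting the piece $V$ is a model, and hence is the type of a tuple on $V$. By (7), $\Delta(\tau)=0$ for every such $\tau$.

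*Step 3: two evaluations of $\Delta$.* Let $\mathcal D$ consist of all edges and all solvable sets. It omits $V$ and is closed under inferences lying in a member of $\mathcal B$. Thus $\mathcal D|B$ is a model on $B$ for each $B\in\mathcal B$.

For $S\in\mathcal B$, fix a tuple of type $\mathcal D|S$. By Lemma 8(a), it extends to a tuple of type $\mathcal D|B$ on each $B\in\mathcal B$ containing $S$. The inner sum in (8) is therefore a squared norm when $\tau=\mathcal D$, and

$$\Delta(\mathcal D)\le-\delta.\tag{9}$$

On the other hand, call a set $\sigma$ of pieces *narrow* if $\sigma=(\sigma|B)\cup(\sigma|B')$ for some $B,B'\in\mathcal B$. Expanding each term of (8) as a multilinear polynomial in the indicators of pieces gives

$$\Delta(\tau)=\sum_{\sigma\text{ narrow}}\lambda_\sigma[\sigma\subseteq\tau].$$

For closed $\tau$, the condition $\sigma\subseteq\tau$ is equivalent to $\sigma^*\subseteq\tau$. Induction on $|\tau|$ therefore yields

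$$\sum_{\sigma\text{ narrow},\ \sigma^*=\tau}\lambda_\sigma=0\quad\text{for every closed }\tau\text{ omitting }V.\tag{10}$$

Apply Lemma 7(c) to $\Phi=(\mathcal D|B)\cup(\mathcal D|B')$. It says that each piece of $\Phi^*$ with boundary inside $B$ or $B'$ belongs to $\mathcal D$. This has two consequences for a narrow $\sigma\subseteq\mathcal D$.

First, $V\notin\sigma^*$, because $\partial V=\emptyset$. Second, let $\sigma'$ be narrow, as witnessed by $B,B'$, and let it have the same closure as $\sigma$. By Lemma 7(b), $\sigma'\subseteq(\sigma\cap\sigma')^*\subseteq\Phi^*$, so $\sigma'\subseteq\mathcal D$.

The narrow subsets of $\mathcal D$ thus form a union of whole classes of the kind summed in (10). Hence $\Delta(\mathcal D)=0$, contradicting (9). □

**Notation.** Fix $\rho$ and a scattered set $M$ with $|M|\ge2$. Let $\mathcal B$ be the complex of sets on which some two members of $M$ agree. It contains no junction tree. Take $f$ and $\psi$ from Lemma 9 with $\delta=1/\rho$.

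Indicators of values of $z_B$ are $\mathcal B$-sums, so (5) gives $\mathbb E[\psi\mid z_B]\ge0$ for $B\in\mathcal B$. After adding a small positive constant to $\psi$ and rescaling, (5) still holds, and

$$|\psi|\le\tfrac12,\qquad \mathbb E[\psi\,(f-\delta)]=-\kappa<0,\qquad \mathbb E[\psi\mid z_B]\ge\eta>0\quad(B\in\mathcal B).\tag{11}$$

Let $b=\max f$. There are finitely many complexes, so $b$, $1/\kappa$ and $1/\eta$ can be bounded in terms of the graph and $\rho$.

Following [6], we plant $f$ at random. Regard an explanation as a set of $n$ node–value pairs. Let $x$ give each node–value pair an independent uniform label for its node, and let $x(a)$ be the labels received by $a$. Give each live line $\ell$ of node $v$ the cost $f_v(x(\ell))$. Then $a$ costs $f(x(a))\ge1$. Write $\psi_a=\psi(x(a))$.

The next lemma is the usual factorization argument [5,28].

**Lemma 10.** *A program of size $r$ and ratio $\rho$ yields positive semidefinite matrices $U_a,W_x$ of order $r+1$, diagonal if the program is linear, such that*

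$$f(x(a))-\delta=\operatorname{Tr}(U_aW_x)\quad\text{for all }a\in M\text{ and all }x.\tag{12}$$

**Proof.** Restrict the program to the affine hull of the points $y_a$, and restrict its matrices to the sum of the ranges of the $L(y_a)$. The average of the $y_a$ is then strictly feasible. The objective for $x$ is at least $\delta$ on the feasible set. By strong duality, on the affine hull it equals $\delta+\operatorname{Tr}(L(y)W)+\lambda$ for some $W\succeq0$ and $\lambda\ge0$. Take $U_a=L(y_a)\oplus1$ and $W_x=W\oplus\lambda$. In the linear case, replace $W$ by its diagonal. □

Sunflowers are an established tool for transferring lower bounds [19]. Summing their failure probabilities lets us avoid any logarithmic loss.

**Lemma 11.** *A linear program of size $r$ and ratio $\rho$ satisfies $|M|=O(r)$.*

**Proof.** Write $t_-=\max(0,-t)$. We first show that there is a constant $C_0$, depending only on $n$ and $\eta$, such that

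$$\mathbb E\Big[\Big(\sum_{a\in M}u(a)\psi_a\Big)_-\Big]\le C_0\quad\text{for all }u\in[0,1]^M.\tag{13}$$

By convexity, we may assume that $u$ indicates a subset of $M$.

A *sunflower* is a collection of sets whose pairwise intersections all equal one set, its kernel. By the Erdős–Rado lemma [10], any $t$ distinct sets of size $n$ include a sunflower with $p_t=\lceil(t/n!)^{1/n}\rceil$ members. The nodes of the kernel form a member of $\mathcal B$, where we take the kernel to be empty if $p_t=1$.

Given the labels of the kernel, the variables $\psi_a$ in the sunflower are independent and have mean at least $\eta$. By Hoeffding's inequality, the negative part of their sum has expectation at most $p_te^{-2\eta^2p_t}$. Remove the sunflower and repeat. Each value of $t$ occurs at most once, so (13) holds with $C_0=\sum_{t\ge1}p_te^{-2\eta^2p_t}<\infty$.

Now write (12) as $\sum_{j\le r+1}u_j(a)w_j(x)$ with nonnegative factors. Drop zero terms and rescale so that $\max_au_j(a)=1$. Then $w_j\le b$. By (11) and (13),

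$$\kappa|M|=-\sum_j\mathbb E\Big[w_j(x)\sum_au_j(a)\psi_a\Big]\le(r+1)\,b\,C_0.\qquad\square$$

For semidefinite programs, we use the idea of Lee, Raghavendra and Steurer [18] of replacing $W_x$ by the square of a low-degree matrix polynomial.

**Lemma 12.** *A semidefinite program of size $r$ and ratio $\rho$ satisfies $|M|=O(r\log^n(2r))$.*

**Proof.** In (12), restrict to the range of $\sum_aU_a$, whose dimension is $d\le r+1$. Change basis so that $\sum_aU_a=|M|I$, transforming $W_x$ inversely. Then $\operatorname{Tr}W_x\le b$.

Let $M'$ consist of those $a$ with $\operatorname{Tr}U_a\le2d$. Its size $m$ is at least $|M|/2$, so $\frac1m\sum_{a\in M'}U_a\preceq2I$. Consequently,

$$\Psi_x=\frac1m\sum_{a\in M'}\psi_aU_a$$

has operator norm at most 1, and $\mathbb E\operatorname{Tr}(\Psi_xW_x)=-\kappa$.

Put $\varepsilon=\kappa/(8b)$. The negative part of the least eigenvalue of $\Psi_x$ has mean at least $8\varepsilon$. So, with probability at least $4\varepsilon$, that eigenvalue is at most $-4\varepsilon$. Define

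$$Y_x=(I-\Psi_x)^k,\qquad Z=\mathbb E\operatorname{Tr}Y_x^2\ge4\varepsilon(1+4\varepsilon)^{2k}.$$

Eigenvalues of $\Psi_x$ above $-2\varepsilon$ contribute at most $d(1+2\varepsilon)^{2k}$ to $Z$. For some $k=O(\log 2d)$, this is at most $\varepsilon Z/2$. Since $\varepsilon\le1/8$, it follows that

$$\frac1m\sum_{a\in M'}\mathbb E\big[\psi_a\|U_a^{1/2}Y_x\|^2\big]=\mathbb E\operatorname{Tr}(\Psi_xY_x^2)\le-\varepsilon Z.\tag{14}$$

Here and below, $\|\cdot\|$ is the Frobenius norm.

Take the orthogonal (Efron–Stein) expansion $Y=\sum_TY_T$, where $T$ ranges over sets of node–value pairs and $Y_T$ depends only on their labels. Only sets with $|T|\le nk$ occur, and $\sum_T\mathbb E\|Y_T\|^2=Z$.

Call $T$ *bad for $a$* if the nodes of $a\cap T$ do not form a member of $\mathcal B$. In that case, $a\cap T$ determines $a$ within $M$. Each $T$ is therefore bad for at most $(nk+1)^n$ explanations. Put

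$$H_a=U_a^{1/2}Y,\qquad R_a=U_a^{1/2}\sum_{T\text{ bad for }a}Y_T,\qquad \beta=\frac{2d(nk+1)^n}{m}.$$

Then

$$\frac1m\sum_{a\in M'}\mathbb E\|H_a\|^2\le2Z,\qquad\frac1m\sum_{a\in M'}\mathbb E\|R_a\|^2\le\beta Z.\tag{15}$$

When the labels outside $a$ are fixed, each entry of $H_a-R_a$ is a $\mathcal B$-sum in $x(a)$. By (5), $\mathbb E[\psi_a\|H_a-R_a\|^2]\ge0$. Since

$$\|H_a\|^2=\|H_a-R_a\|^2+2\langle H_a,R_a\rangle-\|R_a\|^2,$$

inequality (15) and Cauchy–Schwarz show that the left side of (14) is at least $-(\sqrt{2\beta}+\beta/2)Z$. Hence $\beta\ge\varepsilon^2/8$, which gives the claim. □

**Theorem 13.** *For every directed acyclic graph on $n$ nodes and every $\rho\ge1$, there is a constant $\alpha>0$ such that the following hold for all domain sizes and every support that has an explanation.*

(a) *Algorithm 1 yields an abduction system and an exact linear program with at most $3^n2^{2^n}\nu$ rules and inequalities, respectively.*

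(b) *Every linear program of ratio $\rho$ has size at least $\alpha\nu$.*

(c) *Every semidefinite program of ratio $\rho$ has size at least $\alpha\nu/\log^n(2\nu)$.*

**Proof.** Part (a) is Lemma 5. Parts (b) and (c) are trivial when $\nu=1$. Otherwise, apply Lemmas 11 and 12 to a largest scattered set. For (c), note that either $r\ge\nu$ or $\log2r\le\log2\nu$. □

The theorem also gives the worst case for each graph. Let $N$ be the largest number of live lines in a table. The *entropic width* [2,12] of the graph is

$$w=\sup_\mu\ \frac{\min_{\mathcal T}\max_{K\in\mathcal T}H_\mu(K)}{\max_vH_\mu(F_v)}.\tag{16}$$

Here $\mathcal T$ ranges over junction trees, $\mu$ ranges over finitely supported joint distributions of the nodes other than point masses, and $H_\mu$ denotes marginal entropy.

**Corollary 14.** *On a fixed graph, every support has an exact linear program of size $O(N^w)$. For every $\rho\ge1$ and $\varepsilon>0$, there are supports with arbitrarily large $N$ on which every semidefinite program of ratio $\rho$ has size at least $N^{w-\varepsilon}$.*

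**Proof.** Applying (16) to the uniform distribution on a largest scattered set gives $\nu\le N^w$. The first claim follows from Theorem 13(a).

For the second, choose $\mu$ with rational probabilities whose ratio in (16) exceeds $w-\varepsilon/2$. Let $h$ be its numerator and $h_0$ its denominator. Let $J$ consist of the sequences of length $k$ with empirical distribution $\mu$, for suitable large $k$. Regard each as an assignment that gives a sequence to every node, and take the lines of these assignments as the support.

The projection of $J$ on any $K$ has $2^{kH_\mu(K)-o(k)}$ elements, and its fibres have equal size. In particular, $N=2^{kh_0-o(k)}$. Choose members of $J$ greedily, discarding those that agree with an earlier choice on some $K$ with $H_\mu(K)\ge h$. Each choice discards at most a fraction $2^{-kh+o(k)}$ of $J$, and the chosen set is scattered. Thus $\nu\ge2^{kh-o(k)}$, and Theorem 13(c) applies. □

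## 4. Concluding remark

For a fixed graph, one greedy abduction system matches the best linear program on every support up to a constant factor, and the best semidefinite program up to a polylogarithmic factor. Allowing a fixed approximation ratio does not change this. It follows that a class of graphs admits programs of size $O(N^k)$ for all supports, with a common exponent $k$ and graph-dependent constants, exactly when its entropic width is bounded.

This answers the question raised in [1] for large tables and for programs in the sense of Definition 2. Our constant $\alpha$ comes from a compactness argument, so we obtain nothing for growing networks of binary variables, the setting of the conjecture in [3]. We also do not claim that (3) is totally unimodular. Whether the logarithmic factor in Theorem 13(c) can be removed is left open.
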